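# A phase transition for iterated pre-whitening in cross-validated function-on-scalar regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Goldsmith & Ogden (2016) select predictors of a functional response by repeatedly whitening the curves with the current residual covariance and refitting a cross-validated group penalty. We determine the trajectory of this iteration for the raw covariance estimate, standardized groups and $V$-fold cross-validation over curves. The grid size $D<n$ and basis size $K$ are proportional to the sample size $n$. The predictors are independent and sub-Gaussian, their number diverges but is $o(n)$, and a fixed number are active. The error matrix need only have full rank and be independent of the predictors.

From the unpenalized growth-curve estimate, the inactive coefficients follow an explicit scalar recursion. One pass selects every inactive predictor once $D/n$ exceeds a threshold of order $1/V$. Below a second threshold, iteration removes all of them, permanently and in a bounded number of passes. Above it, all are retained at every fixed pass. The second threshold exceeds $1/2$ and tends to $1/2$ as $V$ grows. For limiting $D/n\le1/2$ and concavity parameter $\gamma\ge2$, removal occurs from every start with bounded error. We also give a sufficient condition for recovery with a fixed number of correlated predictors, $K=D$ and strong signals.

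**Keywords:** cross-validation; generalized least squares; group MCP; phase transition; pre-whitening

## 1 Introduction

Residual curves in function-on-scalar regression are correlated over their domain, and their covariance is unknown. It is natural to estimate it from a preliminary fit, whiten the data and apply a variable selection method. The selected model then supplies new residuals, and the steps can be repeated. This article asks what the repetition accomplishes and when it fails.

Our motivation is Table I of Chen, Goldsmith & Ogden (2016), who proposed this scheme with the group minimax concave penalty (MCP). In their simulation, whitening once with the raw residual covariance excluded only 37% of the inactive predictors. Ignoring the correlation excluded 57%. Iterating the raw estimate raised the figure to 81%, against 91% with the true covariance. Their oracle theorem has fixed dimensions and deterministic tuning, and it does not distinguish between one pass and many.

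With $n$ curves observed at $D$ common points, the model is
$$Y=XB\Phi^T+E. \tag{1}$$
Here $X$ is $n\times p$, the basis matrix $\Phi$ is $D\times K$ of rank $K$, and row $b_j$ of $B$ represents the $j$th coefficient function. Let $S=\{j:b_j\ne0\}$, $s=|S|$ and $N=S^c$.

Barber et al. (2017) and Fan & Reimherr (2017) developed high-dimensional theory for function-on-scalar selection without whitening. Ghosal et al. (2020) carried pre-whitening over to concurrent models. Alternation between coefficients and covariance was analysed by Oberhofer & Kmenta (1974), and Jain & Tewari (2015) and Chen & Banerjee (2017) bounded its estimation error in multi-response models. Those results do not describe selection when the penalty is re-tuned on the whitened data at each pass.

Preprocessing the full sample is known to bias cross-validation (Ambroise & McLachlan, 2002; Moscovich & Rosset, 2022). Closest to our problem, Peter & Breheny (2025) found empirically that sharing a covariance estimate across folds inflates false discoveries in penalized mixed models. We know of no earlier exact account of this effect on selection, or of its evolution under iteration.

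Our main contribution is such an account, for independent predictors with $p\to\infty$, $p=o(n)$, fixed $s$, and $K$ and $D$ proportional to $n$. Whitening makes previously fitted noise look reproducible, so cross-validation retains a fraction $\theta$ of it. That fraction determines the next covariance estimate. When $K=D$ and $D/n\to c$, the resulting map converges, as the number of folds grows, to the logistic map
$$\theta\longmapsto c\,\theta(2-\theta).$$
Its transition at $c=1/2$ persists for $K<D$. In this setting, two curves per grid point suffice for the iteration to remove all false positives for every fixed number of folds, and no smaller ratio does. The error distribution plays no role. The description resembles state evolution for message passing (Bayati & Montanari, 2011), although the proof is different.

Section 2 defines the algorithm and states the results. Section 3 compares them with the published simulation, and Section 4 discusses their limits. Proofs follow the references.

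## 2 Methodology

### 2.1 The iterative algorithm

Let $\rho_\lambda(u)=\int_0^u(\lambda-x/\gamma)_+\,dx$ be the MCP (Zhang, 2010). The value $\gamma=\infty$ gives the lasso. Split the curves into $V$ equal folds. Given $\hat B^{(t)}$, one pass consists of three steps.

1. Compute $\hat\Sigma=n^{-1}(Y-X\hat B^{(t)}\Phi^T)^T(Y-X\hat B^{(t)}\Phi^T)$.
2. For each training set $I$ and each $\lambda\ge0$, minimize over $A$
$$\frac1{2|I|}\big\|(Y_I-X_IA\Phi^T)\hat\Sigma^{-1/2}\big\|_F^2+\sum_{j=1}^p\rho_\lambda\big(\|a_j\Phi^T\hat\Sigma^{-1/2}\|\big). \tag{2}$$
Let $\hat\lambda$ be any minimizer of the total squared validation error on the whitened curves.
3. Minimize (2) on the full sample at $\hat\lambda$. Call the result $\hat B^{(t+1)}$ and its row support $\hat S_{t+1}$.

Chen, Goldsmith & Ogden display the penalty on the raw spline coefficients, but compute with *grpreg*, which orthonormalizes the groups (Breheny & Huang, 2015). Criterion (2) is the standardized version for predictors of unit variance.

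Our default start is the unpenalized growth-curve estimate (Khatri, 1966),
$$\tilde B=(X^TX)^{-1}X^TY\tilde\Sigma^{-1}\Phi(\Phi^T\tilde\Sigma^{-1}\Phi)^{-1},\qquad \tilde\Sigma=n^{-1}Y^T(I-P_X)Y,$$
where $P_X$ projects on the columns of $X$. The first pass then amounts to whitening with $\tilde\Sigma$. When $K=D$, $\tilde B$ is the ordinary least squares start of the original algorithm. Theorem 3 allows other starts.

### 2.2 A scalar recursion

Suppose that $K/n\to k$ and $D/n\to c$, and put
$$h=c-k,\qquad g=1-1/\gamma,\qquad \alpha=1/(V-1).$$
For $\theta\in[0,1]$ and $u\ge1$, define
$$q(\theta)=\frac{(1-h+h\theta)^2}{(1-h)\{1-h-k\theta(2-\theta)\}},$$
$$\ell(u)=\frac{u+\alpha-g(u-1)}{\sqrt{u+\alpha}},\qquad \varphi(u)=\frac1g\Big(1-\frac{\ell(u)}{\sqrt u}\Big)_+.$$
The function $q$ measures the inflation of an inactive predictor's squared score, and increases strictly from $q(0)=1$. For $K=D$, its value $q(1)=1/(1-c)$ is the familiar inflation of Hotelling's statistic (Bai & Saranadasa, 1996). The function $\ell$ gives the rescaled penalty chosen by cross-validation, and $\varphi$ gives the resulting shrinkage factor.

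The ratio
$$\ell(u)/\sqrt u=\sqrt{1+\alpha/u}\,\{1-g(u-1)/(u+\alpha)\}$$
decreases strictly from $\sqrt{1+\alpha}$ to $1-g$. Hence $\varphi$ is nondecreasing, and there is a unique $q_0>1$ such that $\varphi(u)>0$ exactly when $u>q_0$. The recursion is
$$\theta_0=1,\qquad \theta_{t+1}=F(\theta_t),\qquad F(\theta)=(1-h+h\theta)\,\varphi\{q(\theta)\}. \tag{3}$$

### 2.3 Selection properties of the iterates

Let $\Sigma_n=E^TE/n$. We measure a coefficient matrix by
$$\|A\|_*=(n/K)^{1/2}\|A\Phi^T\Sigma_n^{-1/2}\|_{\rm op},$$
and write $|a|_*$ for a single row. The matrices $B$ and $\Phi$ are deterministic and may depend on $n$. The conditions are as follows.

1. $0<k\le c<1$. The values $V\ge2$ and $\gamma\in(1,\infty]$ are fixed. The folds form a uniformly random equal partition, independent of the data and common to all passes.
2. $E$ is independent of $X$ and has rank $D$ almost surely.
3. The entries of $X$ are i.i.d. with mean zero, variance one and uniformly bounded sub-Gaussian norm. Also $s$ is fixed, $p\to\infty$ and $p/n\to0$.
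4. $\gamma<\infty$, and $\min_{j\in S}|b_j|_*\to\infty$ in probability.

Condition 2 permits dependent curves and errors without moments. Theorems 1–3 need Condition 4 only for their claims of exact recovery.

If the error curves have nonsingular second-moment matrix $\Sigma$, the signal part of Condition 4 holds whenever $\beta_j^T\Sigma^{-1}\beta_j\to\infty$ for $\beta_j=\Phi b_j^T$, $j\in S$. To see this, take $w=\Sigma^{-1}\beta_j$ in $\beta_j^T\Sigma_n^{-1}\beta_j\ge(w^T\beta_j)^2/(w^T\Sigma_nw)$ and apply Markov's inequality to the denominator.

Below, "with high probability" means with probability tending to one.

**Theorem 1 (Trajectory).** *Under Conditions 1–3, let $\hat B^{(0)}=\tilde B$ and fix $t\ge1$.*

1. *In probability, $\|\hat B_N^{(t)}-\theta_t\tilde B_N\|_*\to0$, and $|\tilde b_j|_*\to1/(1-h)$ uniformly over $j\in N$.*
2. *With high probability, $N\subseteq\hat S_t$ if $q(\theta_{t-1})>q_0$, and $\hat S_t\subseteq S$ if $q(\theta_{t-1})<q_0$.*
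3. *There is a constant $M_t$ such that, with high probability, $\|\hat B^{(t)}-B\|_*\le M_t$. Every predictor with $|b_j|_*>M_t$ is then selected.*

Now fix $\tau=k/c$ and let $c$ vary. Let $c_1\in(0,1)$ solve $(1-c)(1-h)=1/q_0$, and define
$$Q_c(x)=\frac1{1-2cx+(k+hc)x^2},$$
$$c_\infty=\inf\big\{c\in(0,1):\varphi\{Q_c(x)\}\ge x\text{ for some }x\in(0,1]\big\}. \tag{4}$$
Both thresholds depend only on $V$, $\gamma$ and $\tau$.

**Theorem 2 (Phase transition).** *Under Conditions 1–3, let $\hat B^{(0)}=\tilde B$.*

1. *With high probability, the first pass selects no inactive predictor if $c<c_1$, and every inactive predictor if $c>c_1$.*
2. *If $c<c_\infty$, there is a constant $t_0$ such that*
$$P(\hat S_t\subseteq S\text{ for all }t\ge t_0)\to1.$$
*Under Condition 4, the same holds with $\hat S_t=S$.*
3. *If $c\ge c_\infty$, then $\inf_t\theta_t>0$, and $P(N\subseteq\hat S_t)\to1$ for every fixed $t\ge1$.*
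4. *We have $c_1<c_\infty$ and $1/2<c_\infty<1$. As $V\to\infty$,*
$$c_1\sim\frac1{2g(2-\tau)V},\qquad c_\infty\to\frac12.$$

Up to the ratio $1/2$, the particular start does not matter.

**Theorem 3 (General starting values).** *Assume Conditions 1–3, $c\le1/2$ and $\gamma\ge2$. For each $M$ there is a constant $t_0$ such that, with high probability, every start satisfying $\|\hat B^{(0)}-B\|_*\le M$ gives $\hat S_t\subseteq S$ for all $t\ge t_0$. Under Condition 4, the same holds with $\hat S_t=S$.*

The start may depend on the data. Ordinary least squares in the basis has error $(\hat B^{(0)}-B)\Phi^T=(X^TX)^{-1}X^TEP_\Phi$. It is therefore covered whenever $\|\Sigma_n^{1/2}P_\Phi\Sigma_n^{-1/2}\|_{\rm op}$ is bounded with high probability.

### 2.4 Correlated predictors

For correlated predictors we obtain a sufficient condition that is again free of $V$.

**Theorem 4 (Correlated predictors).** *Assume Conditions 1, 2 and 4, with $K=D$ and fixed $p>s$. Let $X=X_0\Gamma^{1/2}$, where $X_0$ has entries as in Condition 3 and $\Gamma$ is fixed with $\gamma\lambda_{\min}(\Gamma)>1$. Start from ordinary least squares. If*
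$$c<\frac14\Big(1-\frac1{\gamma\lambda_{\min}(\Gamma)}\Big)^{1/2},$$
*there is a constant $t_0$ such that $P(\hat S_t=S)\to1$ for every fixed $t\ge t_0$.*

## 3 Comparison with the published simulation

Take $\gamma=3$ and ten folds. Then $q_0\approx1.085$ is the positive root of $72u^2-33u-49=0$. For $K=D$, the thresholds are $c_1\approx0.079$ and $c_\infty\approx0.71$. One pass thus needs nearly thirteen curves per grid point to avoid selecting everything, whereas the iteration needs about 1.4.

The simulation of Chen, Goldsmith & Ogden has $K/n=0.10$ and $D/n=0.25$. At these ratios, (3) gives approximately
$$\theta_0=1,\qquad\theta_1=0.30,\qquad\theta_2=0.07,\qquad\theta_3=0.$$
The recursion predicts that one pass fails and iteration repairs it, which is the ordering they reported. The comparison is qualitative. Their $K=10$ is small, their $p/n=0.2$ is not negligible, their start differs from $\tilde B$, and their folding scheme is not specified.

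## 4 Discussion

Under Conditions 1–3, iteration removes an error that whitening introduces into cross-validation. The error concerns tuning only. Lemma 3 and (A.5) below show that, for any $c<1$, one pass from $\tilde B$ with a fixed $\lambda>\{kq(1)\}^{1/2}$ has no false positives with high probability.

The inequality $q_0>1$, which gives termination in finitely many passes, arises because a penalty tuned on smaller training sets is applied to the full sample. This mismatch is discussed by Feng & Yu (2019) and quantified for the lasso in arXiv:2612.48699.

We do not treat smoothed principal component estimates of the covariance, folds that split individual curves, or $p$ proportional to $n$. Above $c_\infty$, our conclusion concerns each fixed number of passes. We do not claim that the constant in Theorem 4 is sharp.

## Supporting information: proofs

Coefficient vectors are rows, and unmarked matrix norms are operator norms. Until Section A.7, Conditions 1–3 hold and constants $C$ depend only on $k,c,V,\gamma,s$.

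### A.1 Reduction and concentration

The algorithm is equivariant under invertible linear changes of the response coordinates and of the basis. Multiply $Y$ on the right by $\Sigma_n^{-1/2}$, rotate the basis space onto the first $K$ coordinates, and reparametrize $B$. With $k_n=K/n$, this gives
$$Y_1=\sqrt{k_n}\,XB+\sqrt n\,U_1,\qquad Y_2=\sqrt n\,U_2,$$
where $(U_1,U_2)$ has orthonormal columns. The new $B$, $U_1$ and $U_2$ are functions of $E$, and $\|\cdot\|_*$ becomes the operator norm.

Let $P_i=U_iU_i^T$, let $J_v$ be the diagonal indicator matrix of fold $v$, and let $P_B$ project on the row space of $B$. Put
$$\xi_v=\frac V{\sqrt K}X^TJ_vU_1,\qquad \xi=\frac1V\sum_v\xi_v,\qquad W_v=\sqrt\alpha\,(\xi_v-\xi),\qquad \Gamma_I=\frac{X_I^TX_I}{|I|}.$$
The subscripts $v$ and $-v$ denote a fold and its complement. The subscript $j$ always denotes a row.

**Lemma 1.** *On an event of probability tending to one, the following hold in operator norm, with deterministic $o(1)$ bounds:*
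$$\Gamma_v=I+o(1),\qquad \tfrac VnX^TJ_vP_2X=hI+o(1),\qquad \xi_vP_B=o(1),$$
$$\xi\xi^T=I+o(1),\qquad W_vW_v^T=I+o(1),\qquad \xi W_v^T=o(1).$$

*Proof.* Let $x$ be a column of independent centred entries with bounded sub-Gaussian norm. The Hanson–Wright inequality (Rudelson & Vershynin, 2013) states that
$$P(|x^TAx-\mathbb Ex^TAx|>u)\le2\exp\{-c_0\min(u^2/\|A\|_F^2,\ u/\|A\|)\},$$
where $c_0>0$ depends only on that bound.

Apply this to $aX^TAXb^T$, viewed as a quadratic form in the entries of $X$, with $a,b$ ranging over a $1/4$-net of the unit sphere of size at most $9^p$. For fixed $A$ with $\|A\|\le1$, we obtain
$$\|X^TAX-(\operatorname{tr}A)I\|=O_P(\sqrt{np})=o_P(n).$$
Condition on $E$ and the folds. Take $A$ in turn to be $J_v$, $J_vP_2$, $J_vP_1J_w$ and $J_vU_1P_BU_1^TJ_v$.

The diagonal entries of $P_i$ lie in $[0,1]$, so random folding gives $\operatorname{tr}(J_vP_i)=\operatorname{rank}(P_i)/V+O_P(\sqrt n)$. The third trace vanishes when $v\ne w$, and the fourth is at most $s$. This proves the first line of the lemma and gives $\xi_v\xi_w^T=V1\{v=w\}I+o(1)$. The second line follows. ∎

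From now on we work on this event with $n$ large, and the arguments are deterministic.

Let $H$ be the current error $\hat B^{(t)}-B$, and let $H^+$ be the next error. Put
$$G=n^{-1}X^T(I-P_2)X=(1-h)I+o(1),\qquad \zeta=G^{-1}\xi.$$
The lower right block of $\hat\Sigma$ is the identity. Its Schur complement is
$$\begin{aligned}\Psi&=I-k_n(\xi^TH+H^T\xi)+k_nH^TGH\\&=I-k_n\xi^TG^{-1}\xi+k_n(\zeta-H)^TG(\zeta-H).\end{aligned} \tag{A.1}$$
Write $\langle a,b\rangle_\Psi=a\Psi^{-1}b^T$, with norm $|a|_\Psi$. For matrices, the inner product is summed over rows, and $\|A\|_\Psi=\|A\Psi^{-1/2}\|$. Since $0<k<1-h$, (A.1) gives, for every $H$,
$$\Psi\succeq I/C,\qquad\|\Psi^{1/2}\|\le C(1+\|H\|),\qquad\|H\|_\Psi\le C. \tag{A.2}$$

Now invert $\hat\Sigma$ blockwise and measure $\lambda$ in units of $\sqrt{k_n}$. The error $H_I$ of the fit on $I$ minimizes
$$\tfrac12\langle A,\Gamma_IA\rangle_\Psi-\langle A,Z_I\rangle_\Psi+\sum_j\rho_\lambda(|b_j+a_j|_\Psi),$$
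where $Z_I=X_I^T\tilde E_I/|I|$ and $\tilde E=nK^{-1/2}U_1+P_2XH$. This objective is strongly convex because $\gamma>1$. Up to a positive factor and an additive constant, the validation criterion is
$$\mathrm{CV}(\lambda)=\sum_v\{\langle H_{-v},\Gamma_vH_{-v}\rangle_\Psi-2\langle H_{-v},Z_v\rangle_\Psi\}. \tag{A.3}$$

Let $Z=\xi+hH$. By Lemma 1 and (A.2), the full, training and validation scores $Z_I$ are respectively
$$Z,\qquad Z-\sqrt\alpha\,W_v,\qquad Z+W_v/\sqrt\alpha, \tag{A.4}$$
up to errors that are $o(1)$ in $\|\cdot\|_\Psi$, uniformly in $H$.

Finally, $\sqrt{k_n}\tilde B$ is the coefficient of $X$ in the regression of $Y_1$ on $(X,Y_2)$. Hence $\tilde B-B=\zeta$.

### A.2 One pass from any state

The group thresholding map is
$$T_\lambda(y)=f(\lambda/|y|_\Psi)\,y,\qquad f(x)=\min\{1,(1-x)_+/g\},\qquad T_\lambda(0)=0.$$
It is $1/g$-Lipschitz and moves each vector by at most $\lambda$. With $y_{vj}=z_j-\sqrt\alpha\,w_{vj}$, define
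$$\mathcal C(\lambda)=\frac1{V|N|}\sum_v\sum_{j\in N}\Big\{|T_\lambda(y_{vj})|_\Psi^2-2\big\langle T_\lambda(y_{vj}),\,z_j+w_{vj}/\sqrt\alpha\big\rangle_\Psi\Big\}.$$

**Lemma 2.** *Uniformly in $H$, the value $\hat\lambda$ minimizes $\mathcal C$ up to $o(1)$. The training and full errors at $\hat\lambda$ are bounded in $\|\cdot\|_\Psi$, so $\|H^+\|\le C(1+\|H\|)$. Moreover,*
$$B+H^+=\operatorname{diag}(f_j)(B+Z+R),\qquad f_j=f(\hat\lambda/|b_j+z_j+r_j|_\Psi),\qquad \|R\|_\Psi=o(1).$$

*Proof.* The optimality condition is, row by row,
$$B+H_I=T_\lambda\{B+Z_I+(I-\Gamma_I)H_I\}. \tag{A.5}$$
Inactive rows are multiplied by numbers in $[0,1]$, and each of the $s$ active rows is moved by at most $\lambda$. Thus
$$\|H_I\|_\Psi\le C+o(1)\|H_I\|_\Psi+\sqrt s\,\lambda,$$
and so $\|H_I\|_\Psi\le C(1+\lambda)$.

Each inactive row of the argument of $T_\lambda$ therefore has norm at most $C+o(1)(1+\lambda)$. Hence there is a constant $L$ such that, for $\lambda\ge L$, all fits are supported on $S$ and $\mathcal C(\lambda)=0$.

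For $\lambda\le L$, the errors have bounded operator norm and squared Frobenius norm $O(p)$. The active rows contribute $O(1)$ to (A.3). Since $p\to\infty$, (A.4) and (A.5) give
$$\mathrm{CV}(\lambda)=V|N|\,\mathcal C(\lambda)+o(p)$$
uniformly on $[0,L]$.

For $\lambda\ge L$, (A.3) involves only $s$ rows of each fit. It is a uniformly positive definite quadratic in those rows, with bounded linear coefficients, and $\mathrm{CV}(L)=O(1)$. If $\hat\lambda\ge L$, its training errors are therefore bounded and $\mathrm{CV}(\hat\lambda)=O(1)$. Applying the Lipschitz property to the $s$ active rows of (A.5) then bounds the full error.

In both cases the errors at $\hat\lambda$ are bounded, and the last display holds at $\hat\lambda$. This proves approximate minimization. The formula for $H^+$ is (A.5) on the full sample. ∎

### A.3 Aligned states and proof of Theorem 1

Let $\mathcal M$ be the span of the rows of $B$ and of $\xi_S$. Call $\bar H$ *aligned with weights* $\vartheta_j\in[0,1]$ if its active rows lie in $\mathcal M$ and its inactive rows are $\vartheta_j\xi_j/(1-h)$.

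Suppose that $\|H\|\le M$ and $\|H-\bar H\|\le\delta$. The matrix $\operatorname{diag}(f_j)(B+\xi+h\bar H)-B$ is again aligned. Lemma 2 and (A.2) therefore show that
$$H^+\text{ is within }h\delta+o(1)\text{ of an aligned state with weights }\ \vartheta_j^+=f_j(1-h+h\vartheta_j). \tag{A.6}$$

Define
$$v(\lambda,u)=(u+\alpha)f^2-2(u-1)f,\qquad\text{where }f=f(\lambda/\sqrt{u+\alpha}).$$

**Lemma 3.** *In this situation, for sufficiently small $\delta$ and uniformly over $j\in N$, the folds and $\lambda\ge0$,*
$$|z_j|_\Psi^2=q(\vartheta_j),\qquad |w_{vj}|_\Psi^2=1,\qquad \langle z_j,w_{vj}\rangle_\Psi=0,$$
$$\mathcal C(\lambda)=\frac1{|N|}\sum_{j\in N}v\{\lambda,q(\vartheta_j)\},$$
*each up to $O(\delta)+o(1)$. Only the $o(1)$ term depends on $M$.*

*Proof.* Let $\bar\Psi$ be (A.1) at $\bar H$, and put $a_j=\vartheta_j/(1-h)$. By Lemma 1, the rows of $\xi_S$ and an orthonormal basis of the row space of $B$ together form an asymptotically orthonormal basis of $\mathcal M$. For $j\in N$, both $\xi_j$ and $w_{vj}$ are asymptotically orthogonal to that basis. Hence $\xi_j\bar H^T=a_je_j+o(1)$ and $w_{vj}\bar H^T=o(1)$, where $e_j$ is a coordinate vector. Substituting in (A.1) gives
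$$\xi_j\bar\Psi=\{1-2ka_j+k(1-h)a_j^2\}\,\xi_j+o(1),\qquad w_{vj}\bar\Psi=w_{vj}+o(1).$$
At $\bar H$ we have $z_j=(1+ha_j)\xi_j$. The three inner products follow for $H=\bar H$, because $\bar\Psi^{-1}$ is bounded.

Next, $\Psi=A^TA$ with $A=U_1-(k_n/n)^{1/2}(I-P_2)XH$. Replacing $H$ by $\bar H$ changes $A$ by $O(\delta)$. The first bound in (A.2) then gives
$$(1+C\delta)^{-2}\bar\Psi\preceq\Psi\preceq(1+C\delta)^2\bar\Psi.$$
Thus $\|\Psi^{-1}-\bar\Psi^{-1}\|\le C\delta$, whatever the size of $H$. Each $z_j$ changes by at most $h\delta$, which proves the three formulas.

The formula for $\mathcal C$ follows because $x\mapsto f(\lambda/x)$ is Lipschitz on $x\ge1/2$, uniformly in $\lambda$. ∎

As a quadratic in $f$, the function $v(\lambda,u)$ is minimized at $f=(u-1)/(u+\alpha)$, which corresponds to $\lambda=\ell(u)$. It is therefore nonincreasing on $[0,\ell(u)]$ and strictly above its minimum for $\lambda<\ell(u)$. For $u>1$ the minimizer is unique. For $u=1$ the minimizers form the interval $[\sqrt{1+\alpha},\infty)$.

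*Proof of Theorem 1.* The initial error is $\zeta=\xi/(1-h)+o(1)$. This gives the limit of $|\tilde b_j|_*$, and part 3 follows from Lemma 2.

We show by induction that the error after $t$ passes is within $o(1)$ of an aligned state with all weights equal to $\theta_t$. This holds at $t=0$. Suppose it holds at $t$, and put $u=q(\theta_t)$. By Lemmas 2 and 3, $\hat\lambda$ minimizes $v(\cdot,u)$ up to $o(1)$. Hence $\hat\lambda\to\ell(u)$ if $u>1$, and $\liminf\hat\lambda\ge\sqrt{1+\alpha}$ if $u=1$.

Uniformly over $j\in N$, we also have $|z_j+r_j|_\Psi\to\sqrt u$. Therefore $f_j\to\varphi(u)$ uniformly. All these factors are positive if $u>q_0$, and all are exactly zero if $u<q_0$. Equation (A.6) completes the induction and proves parts 1 and 2. ∎

### A.4 Persistence

**Lemma 4.** *If $H_N=0$, then $H_N^+=0$, whatever the value of $H_S$.*

*Proof.* By (A.1) and (A.2), $\Psi^{-1}-I$ has rank at most $2s$ and bounded norm. Let $P$ project on its range. For matrices $A,A'$ of bounded operator norm,
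$$\sum_j|a_j(\Psi^{-1}-I)a_j'^T|\le C\|AP\|_F\|A'P\|_F=O(1).$$
Here $z_j=\xi_j$ for $j\in N$. Consequently, for all but $o(p)$ inactive indices, $z_j$ and $w_{vj}$ are asymptotically orthonormal in the $\Psi$ inner product. The summands of $\mathcal C$ are bounded, so $\mathcal C(\lambda)=v(\lambda,1)+o(1)$ uniformly. It follows that $\hat\lambda\ge\sqrt{1+\alpha}-o(1)$.

Completing the square in $H_S$ gives
$$\Psi\succeq I-k_n\xi_S^T(G_{SS})^{-1}\xi_S.$$
The matrix on the right has bounded inverse and fixes each inactive $\xi_j$ up to $o(1)$. Thus $|z_j+r_j|_\Psi\le1+o(1)<\hat\lambda$ for every $j\in N$. All these bounds are uniform in $H_S$. ∎

Under Condition 4, we shrink the event of Lemma 1 so that $\min_{j\in S}|b_j|$ exceeds a deterministic divergent sequence.

**Lemma 5.** *Assume Condition 4 and fix $M$. Uniformly over states with $H_N=0$ and $\|H\|\le M$,*
$$H_S^+=\xi_S+hH_S+o(1).$$

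*Proof.* The Euclidean and $\Psi$ norms are now equivalent, so $|b_j|_\Psi\to\infty$ for $j\in S$. If $\hat\lambda\le L$, then $f_j=1$ on $S$ and Lemma 2 gives the result.

Suppose that $\hat\lambda>L$. For $j\in S$, put
$$u_j=\frac{b_j}{|b_j|_\Psi},\qquad x_{vj}=\langle u_j,w_{vj}\rangle_\Psi,\qquad d_j(x)=\frac{(\gamma\hat\lambda-|b_j|_\Psi-\langle u_j,z_j\rangle_\Psi+\sqrt\alpha\,x)_+}{\gamma-1}.$$
For bounded $e$ we have $|b_j+e|_\Psi=|b_j|_\Psi+\langle u_j,e\rangle_\Psi+o(1)$. The fitted errors are bounded, so no active row is set to zero. By (A.5), the training and full errors in row $j$ are, up to $o(1)$,
$$z_j-\sqrt\alpha\,w_{vj}-d_j(x_{vj})u_j\qquad\text{and}\qquad z_j-d_j(0)u_j.$$
No active row is shrunk at $\lambda=L$. Hence
$$0\ge\mathrm{CV}(\hat\lambda)-\mathrm{CV}(L)=\sum_{j\in S}\sum_v\big\{d_j(x_{vj})^2+2(\alpha^{1/2}+\alpha^{-1/2})\,x_{vj}d_j(x_{vj})\big\}+o(1).$$
Since $\sum_vx_{vj}=0$ and $d_j$ is nondecreasing,
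$$\sum_vx_{vj}d_j(x_{vj})=\sum_vx_{vj}\{d_j(x_{vj})-d_j(0)\}\ge0.$$
Every $d_j(x_{vj})$ is therefore $o(1)$. Some $x_{vj}$ is nonnegative, so $d_j(0)=o(1)$ too. ∎

By Lemma 4, one iterate without false positives is followed only by such iterates. Under Condition 4, Lemma 5 shows that the set $\{H:H_N=0,\ \|H\|\le M\}$ is invariant for each fixed $M\ge2/(1-h)$. Every state in this set selects exactly $S$. We call these two conclusions *persistence*.

### A.5 Proof of Theorem 2

Part 1 follows from Theorem 1, since $q(1)=1/\{(1-h)(1-c)\}$.

The substitution $x=\theta/(1-h+h\theta)$ is an increasing bijection of $[0,1]$. Using $(1-h)/(1-h+h\theta)=1-hx$, we find
$$\frac1{q(\theta)}=(1-hx)^2-k\{2x(1-hx)-(1-h)x^2\}=\frac1{Q_c(x)}.$$
Thus $F(\theta)\ge\theta$ exactly when $\varphi\{Q_c(x)\}\ge x$.

Let $\mathcal K$ be the set in (4). It is closed upwards, because
$$\partial_c\{1/Q_c(x)\}=-2x+\{\tau+2(1-\tau)c\}x^2\le0.$$
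It is also closed in $(0,1)$. Indeed, any admissible $x$ has $Q_c(x)>q_0$, which forces $2x\ge1-1/q_0$, so these $x$ lie in a compact subset of $(0,1]$.

The definition of $\varphi$ gives
$$1-\frac{\alpha+g}{gu}\le\varphi(u)\le\frac{u-1}{u+\alpha}.$$
The upper bound implies $\varphi\{Q_c(x)\}\le1-1/Q_c(x)<2cx$ for $x>0$. Hence $\mathcal K$ contains no $c\le1/2$. As $c\to1$ we have $1/Q_c(x)\to(1-x)^2$, and the lower bound with $x$ near one shows that $\mathcal K$ is nonempty. Therefore $\mathcal K=[c_\infty,1)$ with $1/2<c_\infty<1$. At $c=c_1$ the map $F$ vanishes identically, so $c_1<c_\infty$.

If $c<c_\infty$, then $F(\theta)<\theta$ on $(0,1]$. By continuity $\theta_t\to0$, so eventually $q(\theta_t)<q_0$. Theorem 1 and persistence prove part 2.

If $c\ge c_\infty$, choose $\theta_*>0$ with $F(\theta_*)\ge\theta_*$. Since $F$ is nondecreasing, $\theta_t\ge\theta_*$ for all $t$. Positivity of $\theta_{t+1}$ implies $q(\theta_t)>q_0$, and Theorem 1 proves part 3.

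As $V\to\infty$, $\varphi(u)\to1-1/u$. For $c>1/2$ and small $x>0$, we have $1-1/Q_c(x)>x$. Thus $c_\infty\to1/2$.

Finally, the equation $\ell(q_0)=\sqrt{q_0}$ can be written
$$g(q_0-1)=\frac{\alpha}{1+\sqrt{q_0/(q_0+\alpha)}}.$$
Hence $q_0-1\sim1/(2gV)$. Since $(2-\tau)c_1\sim q_0-1$, part 4 follows. ∎

### A.6 Proof of Theorem 3

The weights may now differ between predictors, and we control their maximum. Define
$$\ell_-(u)=\min_{1\le u'\le u}\ell(u'),\qquad F_+(\theta)=(1-h+h\theta)\,f\Big(\frac{\ell_-\{q(\theta)\}}{\sqrt{q(\theta)}}\Big).$$

*Step 1: a lower bound on the penalty.* For each $\eta>0$ there is $\delta'>0$ with the following property. Let $1\le\bar u\le q(1)$, let $\mu$ be a probability measure on $[1,\bar u]$, and let $\lambda$ minimize $\int v(\cdot,u)\,d\mu(u)$ up to $\delta'$. Then $\lambda\ge\ell_-(\bar u)-\eta$.

Otherwise, compactness yields a triple $(\bar u,\mu,\lambda)$ in which $\lambda$ is an exact minimizer and $\lambda<\ell_-(\bar u)$. Let $\ell_\mu>\lambda$ be the minimum of $\ell$ on the support of $\mu$. On that support, $v(\ell_\mu,u)\le v(\lambda,u)$. The inequality is strict near a point at which $\ell=\ell_\mu$. This contradicts optimality.

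*Step 2: $F_+(\theta)<\theta$ for $\theta>0$.* Take $x$ as in Section A.5 and put $w=q(\theta)^{-1/2}<1$. Since $k+hc\ge c^2$, we have $w\ge1-cx$. As $c\le1/2$, this gives $x\ge2(1-w)$.

For $1\le u\le q(\theta)$, put $y=u^{-1/2}\in[w,1]$. Then
$$\ell(u)=(1-g)\sqrt{u+\alpha}+\frac{g(1+\alpha)}{\sqrt{u+\alpha}}>\frac{1-g}y+gy.$$
Moreover,
$$w\{(1-g)/y+gy\}\ge1-2g(1-w)\qquad\text{for }1/2\le g\le1.$$
Both sides are affine in $g$, so it suffices to check the endpoints. At $g=1/2$ use $y+1/y\ge2$. At $g=1$ use $wy\ge w^2\ge2w-1$.

Since $\gamma\ge2$ means $g\ge1/2$, we conclude that $\{1-w\ell(u)\}/g<2(1-w)\le x$. This proves Step 2.

*Step 3: descent.* Since $\ell_-(1)>1$, choose $\theta_*>0$ such that $\ell_-\{q(\theta)\}-\sqrt{q(\theta)}$ is positive and bounded away from zero on $[0,\theta_*]$. By Step 2 and continuity, there is $\eta_0>0$ with $F_+(\theta)\le\theta-2\eta_0$ on $[\theta_*,1]$.

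Consider a bounded state within $\delta$ of an aligned state with maximum weight $m$. Apply Lemmas 2 and 3, and Step 1 with $\mu$ the empirical distribution of the $q(\vartheta_j)$. If $\delta$ is a sufficiently small constant and $n$ is large, then:

- for $m\ge\theta_*$, the maximum weight in (A.6) is at most $m-\eta_0$;
- for $m\le\theta_*$, every inactive $f_j$ is zero.

By Lemma 3, this $\delta$ does not depend on the bound on the state.

The initial error is within $M$ of the aligned state $0$. By Lemma 2 and (A.6), after any fixed number $t\ge1$ of passes the error is bounded and within $h^tM+o(1)$ of an aligned state. Choose $t_1\ge1$ with $h^{t_1}M<\delta/2$. Within $\lceil1/\eta_0\rceil+1$ further passes, all inactive rows vanish. These bounds are uniform over the start, and persistence completes the proof. ∎

### A.7 Proof of Theorem 4

Constants may now depend on $p$, $\Gamma$ and the fixed number of passes. The algebraic reduction of Section A.1 applies with $P_2=0$.

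Order the active predictors first and write $\Gamma=A^TA$ with $A$ upper triangular. Put
$$\eta=A^{-T}\xi,\qquad \omega_v=A^{-T}W_v,\qquad \eta_I=A^{-T}Z_I.$$
Lemma 1, whose proof allows fixed $p$, applies to $X_0$. It shows that, for each $v$, the rows of $\eta$ and $\omega_v$ are asymptotically orthonormal and orthogonal to the row space of $B$.

We replace $\Gamma_I$ by $\Gamma$ below. By strong convexity, this changes bounded fitted errors by $o(1)$. The loss on $I$ is then half the squared $\Psi$-Frobenius distance between $AH_I$ and $\eta_I$, up to a constant.

*The induction hypothesis.* We show that at each fixed pass:

- $H$ is bounded;
- $(AH)_N=\Theta\eta_N+o(1)$ for a symmetric $\Theta$ with $0\preceq\Theta\preceq I$;
- the rows of $(AH-\eta)_S$ are within $o(1)$ of the row space of $B$.

This holds initially with $\Theta=I$. Under the hypothesis,
$$\Psi=I-c\,\eta^T\eta+c(\eta-AH)^T(\eta-AH)+o(1)$$
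has eigenvalues bounded away from zero and infinity. As in Lemma 3, the $\Psi$ Gram matrices of $\eta_N$ and $\omega_{v,N}$ are, up to $o(1)$,
$$Q=\{I-c(2\Theta-\Theta^2)\}^{-1}\qquad\text{and}\qquad I,$$
and their cross Gram matrix is $o(1)$.

Since $p$ is fixed, $\mathrm{CV}(\hat\lambda)\le\mathrm{CV}(0)$ bounds the training errors. Strong convexity then bounds $H^+$. By Condition 4, every active predictor is selected.

*Large penalties.* A nonzero inactive row $h_j^+$ must satisfy $\hat\lambda-|h_j^+|_\Psi/\gamma\le C$. Thus, if $\hat\lambda$ exceeds a suitable constant $L$, then $H_N^+=0$ and we take $\Theta^+=0$.

In that case, stationarity shows that the rows of $A_{SS}^T(\eta-AH^+)_S$ are, up to $o(1)$, bounded multiples of $(b_j+h_j^+)/|b_j+h_j^+|_\Psi$. These vectors are within $o(1)$ of the row space of $B$, so the hypothesis is preserved.

*Bounded penalties.* If $\hat\lambda\le L$, the active rows are unpenalized, and $(AH_I)_S=\eta_{I,S}$. The matrix $u_I=A_{NN}(H_I)_N$ maximizes
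$$\mathcal J_I(u)=\langle u,\eta_{I,N}\rangle-\tfrac12\|u\|^2-\sum_{j\in N}\rho_{\hat\lambda}\big(|(A_{NN}^{-1}u)_j|_\Psi\big).$$
For the rest of the proof, inner products and norms of the matrices $u$ are $\Psi$-Frobenius ones. The function $\mathcal J_I$ is strongly concave with modulus $\kappa=1-1/\{\gamma\lambda_{\min}(\Gamma)\}$.

Let $A_0$ consist of the selected columns of $A_{NN}$. Stationarity gives
$$u_I=\Theta_I\eta_{I,N},\qquad \Theta_I=A_0(A_0^TA_0+\Lambda)^{-1}A_0^T,$$
with $\Lambda$ diagonal and nonnegative. Hence $0\preceq\Theta_I\preceq I$, and the hypothesis is again preserved. Write $u^+=\Theta^+\eta_N$ for the full-sample solution.

A sufficiently large constant penalty gives $u=0$ in every fold and leaves the active rows unpenalized. Comparing $\hat\lambda$ with this penalty shows that some fold $v$ satisfies
$$\|u_{-v}\|^2\le2\operatorname{tr}\{\Theta_{-v}(Q-I)\}+o(1).$$
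Also $\|u_{-v}\|^2=\operatorname{tr}\{\Theta_{-v}^2(Q+\alpha I)\}+o(1)$. The Cauchy–Schwarz inequality therefore gives
$$\|u_{-v}\|\le2\|(Q-I)Q^{-1/2}\|_F+o(1)\le4c\|\Theta\|_F+o(1). \tag{A.7}$$
The second inequality applies $1-c\theta(2-\theta)\ge(1-\theta/2)^2$, valid for $c\le1/2$, to each eigenvalue $\theta$ of $\Theta$.

Stationarity and $x\rho_\lambda'(x)\le\rho_\lambda(x)$ give $\mathcal J_{-v}(u_{-v})\le\|u_{-v}\|^2/2$. Since $\langle u^+,\omega_{v,N}\rangle=o(1)$, strong concavity yields
$$\tfrac\kappa2\|u^+\|^2\le\mathcal J_{\rm full}(u^+)=\mathcal J_{-v}(u^+)+o(1)\le\tfrac12\|u_{-v}\|^2+o(1).$$
Using $Q\succeq I$ and (A.7), we conclude that
$$\|\Theta^+\|_F\le4c\,\kappa^{-1/2}\|\Theta\|_F+o(1).$$
The factor is less than one by assumption. Thus, for any $\delta>0$, we have $\|\Theta\|_F\le\delta$ at every sufficiently late fixed pass.

*Termination.* Consider such a pass, and put $\sigma^2=\max_j(A_{NN}^TA_{NN})_{jj}$. If $\hat\lambda>L$, the inactive rows vanish as shown above. Otherwise, (A.7) and training stationarity give
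$$\hat\lambda\ge\sigma\sqrt{1+\alpha}-O(\delta)-o(1).$$
At the full-sample least squares fit on $S$, the inactive scores are the rows of $A_{NN}^T\eta_N+o(1)$. Their norms are at most $\sigma+O(\delta)+o(1)$, which is below $\hat\lambda$ by a fixed margin when $\delta$ is small. That fit therefore satisfies the optimality conditions of the original problem. It is the unique minimizer, and its support is $S$. ∎
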